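\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\fmin}{f_{\min}}
\newcommand{\imin}{\mathcal{I}_{\min}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\title{Near-optimal evaluation complexity of derivative-free\\ Low Order-Value Optimization of every order in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Low Order-Value Optimization (LOVO) problem of order $p$ minimizes the mean of the $p$ smallest among $r$ functions of $n$ variables, so that $r-p$ outliers are discarded. We ask how many exact values of the individual functions are needed to reach an $\epsilon$-weakly critical point when their gradients are $L$-Lipschitz but unavailable. Let $T=L\Gamma/\epsilon^2\ge1$, where $\Gamma$ bounds the initial gap. We give a trust-region algorithm whose expected number of evaluations is
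\[
\bO\big(rT+n\min\{pT,\ (r+rT/\sqrt p)\log(2nr)\}\big).
\]
It handles any closed convex feasible set, provided that the functions can be evaluated outside it. We then prove that no randomized algorithm improves this bound by more than the logarithm, for any $p$, on unconstrained problems with $T\ge C$ and $n\ge C(p+T)\log(2nr)$, where $C$ is an absolute constant. In the same range the deterministic complexity is $\Theta((np+r)T)$. There, rebuilding a linear model at every iteration is optimal for $p\le r^{2/3}$, while for large orders and long runs randomization gives a polynomial saving.
\end{abstract}

\section{Introduction}\label{sec:intro}

Given black-box functions $f_1,\dots,f_r:\R^n\to\R$, an integer $1\le p\le r$ and a nonempty closed convex set $\Omega\subset\R^n$, we study the problem
\begin{equation}\label{eq:lovo}
\min_{x\in\Omega}\fmin(x),\qquad \fmin(x)=\min_{S\subset\{1,\dots,r\},\ |S|=p}f_S(x),\qquad f_S=\frac1p\sum_{i\in S}f_i .
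\end{equation}
The functions are smooth, but only their values can be computed. One \emph{evaluation} means one value of one $f_i$ at one point.

This is the general Low Order-Value Optimization (LOVO) problem \cite{AMMY}. For $p=1$ the objective is the minimum of $r$ functions. Robust parameter estimation needs larger orders: $f_i$ is the misfit of observation $i$, and the worst $r-p$ observations are ignored \cite{Rou,CLSS}.

Álvarez, Birgin and Martínez \cite{ABM} proved an $\bO(\epsilon^{-2})$ bound for LOVO with derivatives. Schwertner and Sobral \cite{SS} gave a derivative-free trust-region method for $p=1$, with $\bO((r+n)L^3n^3\epsilon^{-2})$ evaluations for linear models, and closed their paper by proposing to treat fitting problems with outliers. Their strategy is to interpolate only the function that is active at the current point. Applied to \eqref{eq:lovo}, it costs about $np+r$ evaluations per iteration in the worst case. Our goal is to determine when this cost is necessary and what replaces it otherwise.

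The closest other results concern sums without trimming, or use derivatives. Write $T=L\Gamma/\epsilon^2$, where $\Gamma$ bounds the initial gap. For $r=1$, the complexity is $\Theta(nT)$ in high dimension \cite{XY,PTJb}. For $p=r$, recursive variance reduction \cite{SARAH} gives $\bO(nr+n\sqrt r\,T)$ evaluations \cite{SPIDER,Ji}, and $r+\sqrt r\,T$ is the optimal order when gradients are available \cite{PTJa}. These methods update the gradient of one fixed sum, whereas in \eqref{eq:lovo} the active sum may change completely in a single step. For trimmed sums, Aravkin and Davis \cite{AD} use $\bO(r+r^{2/3}\epsilon^{-2})$ gradients. Their stationarity measure involves auxiliary weights and does not require these to select the $p$ smallest values.

Our contributions are the following, with $C$ an absolute constant.
\begin{itemize}
\item For all $n,r,p$ and $T\ge1$, if exact values are available on all of $\R^n$, we compute a certified $\epsilon$-weakly critical point with an expected number of evaluations that is, up to a factor $\log(2nr)$, at most of order
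\begin{equation}\label{eq:rate}
rT+n\min\Big\{pT,\ r+\frac{rT}{\sqrt p}\Big\}.
\end{equation}
When half of the data is discarded, the cost per unit of $T$ falls from $nr$ to about $n\sqrt r+r$.
\item For $\Omega=\R^n$, $T\ge C$ and $n\ge C(p+T)\log(2nr)$, we prove that \eqref{eq:rate} is a lower bound for all randomized algorithms. It holds even for a relaxed Clarke-type criterion. If $p\ge r/2$, it suffices that $n\ge\max\{\sqrt r,\ CT\log(2nr)\}$.
\item In the same ranges, the deterministic complexity is $\Theta((np+r)T)$.
\end{itemize}
For $T\ge\sqrt p$, the second term of \eqref{eq:rate} has order $nT\min\{p,r/\sqrt p\}$. It is not monotone in $p$, and it is largest at $p=r^{2/3}$.

The algorithm keeps one linear model for each function, as derivative-free least-squares solvers do \cite{CR}, and updates it recursively as in \cite{SARAH,SPIDER}. The difficulty is that the active set depends on earlier model errors. We overcome it by making those errors almost exactly Gaussian. The lower bound uses a randomly rotated chain in the style of \cite{CDHS}, and spreads each hidden direction over many functions, as in \cite{PTJa}. To this we add a clock variable, which lets groups of functions take turns being active. A group changes its gradients while it is being discarded.

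Section~\ref{sec:alg} presents the algorithm, Section~\ref{sec:conv} its convergence and Section~\ref{sec:wcc} its complexity. The lower bounds and the main result, Theorem~\ref{thm:main}, are in Section~\ref{sec:low}. Section~\ref{sec:end} concludes.

\paragraph{Notation} We write $\norm{\cdot}$ for the Euclidean and spectral norms, $P_\Omega$ for the projection onto $\Omega$, and $\I=\{1,\dots,r\}$. Logarithms are natural. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants.

\section{A derivative-free trust-region algorithm of order $p$}\label{sec:alg}

The following assumptions hold throughout. The numbers $L,\Gamma,\epsilon$ and the point $x_0\in\Omega$ are given.

\begin{assumption}\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz on $\R^n$, and each $f_i$ can be evaluated exactly at any point of $\R^n$.
\end{assumption}

\begin{assumption}\label{as:gap}
$\fmin(x_0)-\inf_\Omega\fmin\le\Gamma$, and $T:=L\Gamma/\epsilon^2\ge1$.
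\end{assumption}

We measure stationarity by $\pi(x,g)=L\norm{P_\Omega(x-g/L)-x}$. This is the measure of \cite{SS} when $L=1$, and it equals $\norm g$ when $\Omega=\R^n$. It is $1$-Lipschitz in $g$. The next definition quantifies the two notions of criticality of \cite{AMMY}.

\begin{defn}
A \emph{selection} is a subset of $\I$ with $p$ elements. Let $\imin(x,\zeta)$ be the set of selections with $f_S(x)\le\fmin(x)+\zeta$. A point $x\in\Omega$ is
\begin{enumerate}
\item[(i)] \emph{$\epsilon$-weakly critical} if $\pi(x,\nabla f_S(x))\le\epsilon$ for some $S\in\imin(x,0)$;
\item[(ii)] \emph{$(\epsilon,\zeta)$-strongly critical} if $\pi(x,\nabla f_S(x))\le\epsilon$ for all $S\in\imin(x,\zeta)$.
\end{enumerate}
We denote by $S(x)\in\imin(x,0)$ the selection obtained by sorting the values, with ties broken by index.
\end{defn}

\subsection{Trust-region framework}

We use a trust-region radius $\Delta$ and a sampling radius $\delta$. Both are fixed:
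\[
\lambda=8\log(30000\,nr),\qquad \Delta=\frac{\epsilon}{4L},\qquad \delta=\frac{\Delta}{n}e^{-\lambda/4},\qquad \tau=\frac{\epsilon\sqrt\lambda}{4}.
\]
The model of $f_i$ is linear, with gradient $g_i$. To \emph{rebuild} it at $x$ is to interpolate $f_i$ at $x$ and at the $n$ points obtained by adding $\delta$ to one coordinate. After a rebuild,
\begin{equation}\label{eq:rebuild}
\norm{g_i-\nabla f_i(x)}\le L\delta\sqrt n/2\le\epsilon/16 .
\end{equation}

Between rebuilds the models are updated by rejection sampling. Given a step from $x$ to $x^+$ of length $\Delta$, draw $w\sim N(0,I_n)$ and compute
\[
h(w)=\frac{f_i(x^++\delta w)-f_i(x^+)-f_i(x+\delta w)+f_i(x)}{\tau\delta}.
\]
Accept $w$ with probability $\min\{1,e^{h(w)-1}\}$, and repeat until some $w$ is accepted. We call the accepted vector a \emph{probe} of $f_i$. Each trial costs two new evaluations.

\subsection{Algorithm}

There are two variants. The \emph{plain} variant has $m=1$. The \emph{tracking} variant has
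\[
m=\min\{n,\lfloor\sqrt p\rfloor\},\qquad b=\lceil400\lambda mn/p\rceil .
\]

\begin{algo}\label{alg}
Set $x=x_0$ and evaluate all the functions at $x$. Repeat the following \emph{epoch}.
\begin{enumerate}
\item Rebuild $g_i$ at $x$, for $i\in S(x)$ (plain) or for all $i\in\I$ (tracking).
\item For $j=0,\dots,m-1$:
\begin{enumerate}
\item Set $S=S(x)$ and $g=\frac1p\sum_{i\in S}g_i$.
\item \emph{Criticality.} If $j=0$ and $\pi(x,g)\le7\epsilon/8$, return $x$. If $\pi(x,g)<\epsilon/2$, end the epoch.
\item \emph{Acceptance.} Set $d=P_\Omega(x-g/L)-x$ and $x^+=x+\Delta d/\norm d$. Evaluate all the functions at $x^+$. If $\fmin(x^+)>\fmin(x)-\epsilon^2/(16L)$, end the epoch.
\item \emph{Update (tracking only).} For each $i\in\I$, draw $b$ independent probes of $f_i$ and add $\tau$ times their mean to $g_i$.
\item Set $x=x^+$.
\end{enumerate}
\end{enumerate}
\end{algo}

\begin{itemize}
\item The plain variant is deterministic. It is a fixed-radius version of the strategy of \cite{SS}.
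\item The tracking variant also models the discarded functions, so a change of selection needs no rebuild. Its individual models may have errors of order $\epsilon\sqrt p$. Only their mean over the current selection has to be accurate.
\item A point is returned only directly after a rebuild. Randomness therefore affects the cost but not the correctness.
\end{itemize}

\section{Convergence analysis}\label{sec:conv}

We use three standard facts, valid for $t\ge0$; see \cite{DS} for the first two and \cite{Ball} for the third.
\begin{enumerate}
\item[(G1)] Let an $m\times n$ matrix, $m\le n$, have independent $N(0,1)$ entries. Its largest singular value exceeds $\sqrt n+\sqrt m+t$ with probability at most $e^{-t^2/2}$. The same bound holds for the probability that its smallest singular value is below $\sqrt n-\sqrt m-t$.
\item[(G2)] A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$.
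\item[(G3)] If $v$ is uniform on the unit sphere of $\R^n$ and $\norm z\le1$, then $\Pr(\ip vz>t)\le e^{-nt^2/2}$.
\end{enumerate}

An iteration is \emph{accurate} if $\norm{g-\nabla f_S(x)}\le\epsilon/8$. An epoch is accurate if all its iterations are.

\begin{lemma}\label{lem:step}
All iterates are feasible. If an accurate iteration reaches step (c), then its step is accepted.
\end{lemma}
\begin{proof}
In step (c) we have $\norm d\ge\epsilon/(2L)>\Delta$, so $x^+\in\Omega$ by convexity. The projection inequality gives $\ip gd\le-L\norm d^2\le-\epsilon\norm d/2$. For an accurate iteration it follows that
\[
\fmin(x^+)\le f_S(x^+)\le f_S(x)-\frac{\Delta\epsilon}2+\frac{\Delta\epsilon}8+\frac{L\Delta^2}2=f_S(x)-\frac{\epsilon^2}{16L}.\qedhere
\]
\end{proof}

The next lemma shows that a constant expected number of evaluations yields a Gaussian vector centred, up to the scale $\tau$, at the unknown change of the gradient.

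\begin{lemma}\label{lem:probe}
Let $\mu=(\nabla f_i(x^+)-\nabla f_i(x))/\tau$. A probe of $f_i$ takes at most three trials on average, and its law is within $2e^{1-\lambda/4}$ of $N(\mu,I_n)$ in total variation.
\end{lemma}
\begin{proof}
We have $\norm\mu^2\le1/\lambda\le1/4$. Let $\alpha(w)=\min\{1,e^{h(w)-1}\}$ and $\alpha_*(w)=e^{\ip\mu w-1}$. With respect to $N(0,I_n)$, the probe has density $\alpha/\E\alpha$, and $N(\mu,I_n)$ has density $\alpha_*/\E\alpha_*$. Also $1/e\le\E\alpha_*\le1$.

By Assumption~\ref{as:smooth}, $|h(w)-\ip\mu w|\le L\delta\norm w^2/\tau$. Since $s\mapsto\min\{1,e^{s-1}\}$ is $1$-Lipschitz,
\[
\E|\alpha-\alpha_*|\le\frac{L\delta n}\tau+\E\big[\alpha_*\mathbf 1_{\ip\mu w>1}\big]
\le e^{-\lambda/4}+e^{-\lambda(1-1/\lambda)^2/2}\le2e^{-\lambda/4}.
\]
The middle inequality uses that $\ip\mu w\sim N(\norm\mu^2,\norm\mu^2)$ when $w\sim N(\mu,I_n)$. Hence $\E\alpha\ge1/3$, and the total variation distance is at most $\E|\alpha-\alpha_*|/\E\alpha_*\le2e^{1-\lambda/4}$.
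\end{proof}

Gaussian errors are useful because adaptivity can exploit them very little. The conditioning argument below is familiar from the study of matrix--vector queries \cite{SWYZ}.

\begin{lemma}\label{lem:adapt}
Let $Z\in\R^{mr\times n}$ have independent $N(0,1)$ entries, with $m\le n$. Suppose that each of $c_1,\dots,c_m\in\R^{mr}$ is determined by the products $Z^Tc_l$ with the preceding ones. Then, with probability at least $3/4$, $\norm{Z^Tc_j}\le5\sqrt n\norm{c_j}$ for all $j$.
\end{lemma}
\begin{proof}
The Gram--Schmidt process gives orthonormal $q_1,\dots,q_m$ with $c_j\in\operatorname{span}\{q_1,\dots,q_j\}$. When $c_j$ lies in the previous span, choose $q_j$ by any fixed rule. The vector $q_j$ is determined by $Z^Tq_1,\dots,Z^Tq_{j-1}$, and conditionally on these, $Z^Tq_j\sim N(0,I_n)$. So the matrix with rows $q_j^TZ$ has independent $N(0,1)$ entries. By (G1), its norm is at most $\sqrt n+\sqrt m+3\le5\sqrt n$ with probability at least $1-e^{-9/2}$.
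\end{proof}

\begin{lemma}\label{lem:epoch}
Conditionally on the past, each epoch of the tracking variant is accurate with probability at least $1/2$.
\end{lemma}
\begin{proof}
Since $m^2\le p$ and $m\le n$, an epoch uses at most $mbr\le401\lambda nr$ probes. Replace each of them by an exact $N(\mu,I_n)$ vector. By Lemma~\ref{lem:probe} and $\lambda e^{-\lambda/8}\le8/e$, this changes the law of the epoch by at most
\[
802\lambda nr\,e^{1-\lambda/4}\le6416\,nr\,e^{-\lambda/8}<1/4
\]
in total variation.

In the modified epoch, the $l$-th update adds to $g_i$ the true change of $\nabla f_i$ plus $\tau b^{-1/2}Z_{l,i}$. The vectors $Z_{l,i}$ are the rows of a standard Gaussian matrix $Z\in\R^{mr\times n}$. At iteration $j$,
\begin{equation}\label{eq:error}
g-\nabla f_S(x)=e_S+\tau b^{-1/2}Z^Tc_j .
\end{equation}
Here $e_S$ is the mean over $S$ of the errors \eqref{eq:rebuild}. The vector $c_j$ has entry $1/p$ at the pairs $(l,i)$ with $1\le l\le j$ and $i\in S$, and zero elsewhere. We put $c_j=0$ once the epoch has ended. Thus $\norm{c_j}\le\sqrt{m/p}$.

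The point $x$, and hence $c_j$, depends on $Z$ only through the earlier vectors $g$, that is, through $Z^Tc_1,\dots,Z^Tc_{j-1}$. By Lemma~\ref{lem:adapt}, with probability at least $3/4$ all the errors \eqref{eq:error} have norm at most
\[
\epsilon/16+5\tau\sqrt{mn/(bp)}\le\epsilon/8.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:conv}
Algorithm~\ref{alg} stops with probability one, and the returned point is always $\epsilon$-weakly critical. The plain variant performs at most $16T+1$ epochs. The tracking variant performs at most $32T/m+4$ epochs on average.
\end{theorem}
\begin{proof}
By \eqref{eq:rebuild}, the returned point satisfies $\pi(x,\nabla f_S(x))\le7\epsilon/8+\epsilon/16$. By Assumption~\ref{as:gap}, at most $16T$ steps are accepted. Every epoch of the plain variant either returns or, by Lemma~\ref{lem:step}, accepts a step.

An accurate epoch of the tracking variant returns, or accepts $m$ steps, or ends because $\pi(x,g)<\epsilon/2$. In the last case $\pi(x,\nabla f_S(x))<5\epsilon/8$. The next epoch has the same $x$ and $S$, so it returns. There are therefore at most $16T/m+2$ accurate epochs. By Lemma~\ref{lem:epoch}, the expected number of epochs is at most twice the expected number of accurate ones.
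\end{proof}

\section{Worst-case complexity}\label{sec:wcc}

\begin{theorem}\label{thm:upper}
The plain variant uses $\bO((np+r)T)$ evaluations. The expected number of evaluations of the tracking variant is
\begin{equation}\label{eq:upper}
\bO\big(rT+nr(1+T/\sqrt p)\log(2nr)\big).
\end{equation}
\end{theorem}
\begin{proof}
A plain epoch costs at most $np+r$ evaluations. By Lemma~\ref{lem:probe}, the conditional expected cost of a tracking epoch is at most
\[
nr+mr+6mbr\le nr+7mr+2400\lambda nrm^2/p=\bO(\lambda nr).
\]
Multiply the middle expression by $32T/m+4$, and use $n/m\le1+2n/\sqrt p$ and $m/p\le1/\sqrt p$.
\end{proof}

In high dimension the same models also certify strong criticality. The choice of $S$ below needs no evaluations, although it may need a long enumeration.

\begin{corollary}
If $n\ge p\log(er/p)$, then an $(\epsilon,\zeta)$-strongly critical point, with $\zeta=\epsilon^2/(32L)$, can be computed with the expected number of evaluations \eqref{eq:upper}.
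\end{corollary}
\begin{proof}
In step (a) of the tracking variant, choose $S\in\imin(x,\zeta)$ to maximize $\pi(x,g)$. In step (c), require a decrease of $\zeta$ only. Call an iteration accurate if the error is at most $\epsilon/8$ for every selection.

For fixed $S$ and $j$, (G2) shows that $\norm{Z^Tc_j}>5\sqrt n\norm{c_j}$ has probability at most $e^{-8n}$. There are at most $m(er/p)^p\le ne^n$ such pairs, so a union bound replaces Lemma~\ref{lem:adapt} in the proof of Lemma~\ref{lem:epoch}. The inequality in Lemma~\ref{lem:step} now gives $\fmin(x^+)\le\fmin(x)-\zeta$. The proofs of Theorems~\ref{thm:conv} and~\ref{thm:upper} then apply, with $\pi$ replaced by its maximum over $\imin(x,\zeta)$ and with at most $32T$ accepted steps.
\end{proof}

\section{Lower bounds}\label{sec:low}

From now on $\Omega=\R^n$ and $x_0=0$. An algorithm chooses each index, each query point and its output as measurable functions of the earlier answers and of a random seed. The output need not have been queried.

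Let $N_{\rm rand}$ be the least $N$ for which some algorithm making at most $N$ evaluations returns an $\epsilon$-weakly critical point with probability at least $1/2$ on every problem satisfying Assumptions~\ref{as:smooth} and~\ref{as:gap}. Define $N_{\rm det}$ in the same way for algorithms without a seed.

\subsection{A family of hard problems}

Let $\nu=\lfloor(n-1)/2\rfloor$ and write $x=(s,z,y)\in\R\times\R^\nu\times\R^\nu$, ignoring one coordinate if necessary. The problem has $M$ stages, and $z$ records which of them are complete. The clock $s$ is attracted to the first incomplete stage $t$, and makes a selection $S_t$ active. The mean gradient of $S_t$ pulls $y$ towards a hidden key $u_t$. Only when $y$ is aligned with this key can stage $t$ be completed.

Fix a nondecreasing $C^\infty$ function $\psi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set
\begin{gather*}
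a(s)=1-\psi(4|s|-1),\qquad \theta(s)=\psi(2s+\tfrac12),\qquad \Phi(s)=85(2+\arctan s),\\
\sigma_R(z)=\big(1-\psi(\norm z/R-1)\big)z,\qquad \kappa=2\max\{1,\sup|a'|,\sup|a''|\}.
\end{gather*}
Then $a=1$ on $[-\frac14,\frac14]$, and $a=0$ outside $(-\frac12,\frac12)$. The function $\Phi$ is positive, bounded and increasing, with $\Phi'\ge5$ on $[-4,4]$. The map $\sigma_R$ is the identity for $\norm z\le R$, and $\norm{\sigma_R(z)}\le\min\{\norm z,2R\}$. Its first and second derivatives have norms at most $C_\sigma$ and $C_\sigma/R$, for an absolute constant $C_\sigma$.

\begin{defn}
A \emph{configuration} with parameters $1\le M\le\nu$ and $D,\ell\ge1$ consists of orthonormal vectors $v_1,\dots,v_M\in\R^\nu$, a set $\I'\subset\I$, selections $S_1,\dots,S_M\subset\I'$, and smooth curves $\rho_i:\R\to\R^\nu$ for $i\in\I'$. We require $\rho_i$ to be constant on $[t-\frac14,t+\frac14]$ whenever $i\in S_t$. The \emph{keys} are $u_t=p^{-1/2}\sum_{i\in S_t}\rho_i(t)$. The configuration is \emph{regular} if:
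\begin{enumerate}
\item[(R1)] $U=[u_1\cdots u_M]$ satisfies $\norm U\le2$, and $\norm{u_t}\ge3/4$ for all $t$;
\item[(R2)] $\norm{\rho_i^{(l)}(s)}\le\kappa\ell D^{1-l}/\sqrt p$ for all $i,s$ and $l=0,1,2$;
\item[(R3)] $\norm{\sum_{i\in J}\rho_i^{(l)}(s)}\le\kappa\sqrt{|J|}$ for all $s$, for $l=0,1$ and for all $J\subset\I'$ with $|J|\le p$. If $|\I'|=p$, this is required only for $J=\I'$.
\end{enumerate}
\end{defn}

The absolute constants $A,Y,\Lambda,B\ge1$ and the radius $R=\Theta(\sqrt M)$ will be fixed in the next proof. For $1\le t\le M$ put
\[
z_t=\ip{v_t}{\sigma_R(z)},\qquad \hat y=\sigma_3(y/A),\qquad \gamma_t=\psi(4\ip{u_t}{\hat y}-1),
\]
and let $z_0=4$ and $z_{M+1}=0$. Define
\begin{align*}
W&=\int_1^s\big(2\theta(s'-1)-1\big)\,ds'-2\sum_{t=1}^M\psi(z_t-2)\int_{s-t-1}^{s-t}\theta(s')\,ds',\\
H&=\frac{\norm z^2+\norm y^2}2+BW-\sum_{t=1}^M\big[\psi(z_t-1)+\psi(z_{t+1}-1)+\gamma_t\psi(z_{t-1}-1)\big]\Phi(z_t).
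\end{align*}
For $i\in\I'$ let
\begin{equation}\label{eq:hard}
f_i(x)=H(x)+\Lambda\Big(1-\sum_{t:\,i\in S_t}a(s-t)\Big)-A\sqrt p\,\ip{\rho_i(s)}{\sigma_{YD}(y)}.
\end{equation}
For $i\notin\I'$ let $f_i=H+\Lambda+2\kappa AY\ell D^2+2p$. Under (R2), each of the latter functions exceeds each function \eqref{eq:hard} by at least $2p$. Hence every selection in $\imin(x,1)$ lies in $\I'$.

\begin{lemma}\label{lem:hard}
The constants can be chosen so that every regular configuration has the following properties, for some $C_1\ge1$.
\begin{enumerate}
\item[(i)] Each $\nabla f_i$ is $C_1\ell$-Lipschitz, and $\fmin(0)-\inf\fmin\le C_1M$.
\item[(ii)] If $z_M\le1$, then every vector in $\operatorname{conv}\{\nabla f_S(x):S\in\imin(x,1)\}$ has norm at least $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\norm{U^T\hat y}\le12$, at most $48^2$ indices satisfy $\ip{u_t}{\hat y}>1/4$. Hence $\norm{\nabla_yH-y}\le C_0$, where $C_0$ does not depend on the constants still to be chosen. Set, in this order,
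\[
A=32(2+C_0),\quad Y=2+C_0+\kappa AC_\sigma,\quad \Lambda=4\kappa^2A^2(1+2\kappa AY),\quad B=1+\kappa\Lambda+\kappa AY.
\]
Then $\norm{\nabla_zH-z}\le C_2\sqrt M$, with $C_2$ independent of $R$. Set $R=(C_2+1)\sqrt M$. For a selection $S\subset\I'$, write $\rho_S=p^{-1/2}\sum_{i\in S}\rho_i$. The last term of \eqref{eq:hard} has mean $-A\ip{\rho_S(s)}{\sigma_{YD}(y)}$ over $S$, and $\norm{\rho_S},\norm{\rho_S'}\le\kappa$ by (R3).

(i) Regard the nonquadratic part of $H$ as a function of $s$, the $z_t$ and the $\ip{u_t}{\hat y}$. Its Hessian has bounded entries, and a bounded number of nonzero entries in each row. For the row of $s$, this is because at most two of the integrals in the sum defining $W$ vary near any given $s$. So this Hessian has bounded norm. The gradient has norm $\bO(\sqrt M)$ in the variables $z_t$, and norm $\bO(1)$ in the others. The second derivative of $\sigma_R$ is $\bO(1/\sqrt M)$, so the chain rule gives $\norm{\nabla^2H}=\bO(1)$.

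The second term of \eqref{eq:hard} has a bounded second derivative. By (R2), the $ss$, $sy$ and $yy$ blocks of the Hessian of the third term are all $\bO(\ell)$. Finally, $\fmin(0)\le B+\Lambda$, and
\[
\fmin\ge H-\kappa A\norm y\ge-3M\sup\Phi-B(2M+1)-\kappa^2A^2/2.
\]

(ii) Suppose that $g=(g_s,g_z,g_y)$ lies in the convex hull and that $\norm g<1$.

\emph{Step 1: the completed stages form an initial segment.} We have $g_z=\nabla_zH$, so $\norm z<R$ and $\sigma_R$ is the identity near $z$. The nonquadratic part of $H$ is nonincreasing in each $z_t$. If the $t$-th bracket in $H$ is at least $1$ and $z_t\le4$, then
\[
\ip{g_z}{v_t}\le z_t-\Phi'(z_t)\le-1,
\]
which is impossible. So a bracket of at least $1$ forces $z_t>4$. In particular, $z_t\ge2$ implies $z_t>4$ and $z_{t-1}\ge4$. As $z_M\le1$, there is $t\in\{1,\dots,M\}$ with $z_{t'}\ge4$ for $t'<t$ and $z_{t'}<2$ for $t'\ge t$. The $t$-th bracket is below $1$, so $\gamma_t<1$.

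\emph{Step 2: the clock is at $t$.} From $\norm{g_y}<1$ we get $\norm y\le1+C_0+\kappa AC_\sigma<Y$. So $\sigma_{YD}$ is the identity near $y$. By Step 1, the sum in $\partial_sW$ telescopes, and $\partial_sW=2\theta(s-t)-1$. Moreover
\[
|g_s-B\,\partial_sW|\le\kappa\Lambda+\kappa AY=B-1.
\]
Thus $|\partial_sW|<1$, which implies $|s-t|<1/4$.

\emph{Step 3: $y$ is aligned with the key.} By Step 2, $\rho_{S_t}(s)=u_t$. The second term of \eqref{eq:hard} is $0$ for $i\in S_t$ and $\Lambda$ otherwise. Let $S\in\imin(x,1)$, and write $|S\setminus S_t|=\beta p$. By (R3), $\norm{\rho_S(s)-u_t}\le2\kappa\sqrt\beta$; when $|\I'|=p$, both sides are zero. Therefore
\[
1\ge f_S(x)-f_{S_t}(x)\ge\Lambda\beta-2\kappa AY.
\]
The choice of $\Lambda$ gives $A\norm{\rho_S(s)-u_t}\le1$. Since this holds for all such $S$, the bound $\norm{g_y}<1$ yields $\norm{y-Au_t}\le2+C_0=A/32$. It follows that $\hat y=y/A$ and $\ip{u_t}{\hat y}\ge\frac9{16}-\frac1{16}=\frac12$. Hence $\gamma_t=1$, contradicting Step 1.
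\end{proof}

\subsection{Randomized algorithms}

We use two distributions of configurations. In both, $(v_1,\dots,v_M)$ is a uniformly random orthonormal frame, the vectors $\xi$ have law $N(0,I_\nu/\nu)$, and the frame, the vectors $\xi$ and the family of selections are mutually independent.
\begin{itemize}
\item \emph{Rotating groups.} The set $\I'$ consists of $K\le r/p$ disjoint groups of size $p$, and $S_t$ is the group numbered $t$ modulo $K$. We take either $D=K$, or $D=\sqrt p$ with $M\le K$. Let $\ell=\max\{1,\sqrt p/D\}$ and
\[
\rho_i(s)=\sum_{t:\,i\in S_t}a\Big(\frac{s-t}D\Big)\xi_{t,i}.
\]
For both choices of $D$, the windows $|s-t|<D/2$ in this sum are disjoint.
\item \emph{Hidden groups.} Here $2Mp\le r$ and $\I'=\I$. The sets $S_1,\dots,S_M$ are uniformly random disjoint selections, and $\rho_i\equiv\xi_i$ for all $i$. We take $D=\sqrt p$ and $\ell=1$.
\end{itemize}

\begin{lemma}\label{lem:regular}
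If $n\ge C(p+M)\log(2nr)$, both distributions are regular with probability at least $19/20$. For rotating groups with $K=1$, it suffices that $n\ge CM\log(2nr)$.
\end{lemma}
\begin{proof}
The keys are independent $N(0,I_\nu/\nu)$ vectors, so (R1) fails with probability at most $2e^{-c\nu}$ by (G1). There are at most $Mr$ vectors $\xi$, and all have norm at most $2$ except with probability $Mre^{-c\nu}$. This gives (R2).

For $K=1$, (R3) follows from (R1). Otherwise, (G1) shows that any $p$ of the vectors $\xi$ form a matrix of norm at most $2$, except with total probability $(Mr)^pe^{-c\nu}$. The sum in (R3) combines at most $|J|$ such vectors, with coefficients bounded by $\kappa/2$. This gives (R3).
\end{proof}

Let $H^t$ be the function $H$ with both sums restricted to the stages before $t$, and with $z_t$ replaced by $0$. It involves only those $v_{t'}$ and $u_{t'}$ with $t'<t$. Call a point \emph{$t$-blind} if $\gamma_t=0$ and $z_{t'}\le1$ for all $t'\ge t$. The definitions show that
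\begin{equation}\label{eq:blind}
H=H^t\quad\text{at every $t$-blind point.}
\end{equation}

\begin{lemma}\label{lem:info}
Let $n\ge CM\log(2nr)$. Suppose that an algorithm makes at most $N$ evaluations, where $N\le cnpM$ for rotating groups, or $N\le crM$ for hidden groups. Then its output satisfies $z_M\le1$ with probability at least $3/4$.
\end{lemma}
\begin{proof}
For rotating groups, charge an evaluation of $f_i$ to stage $t$ if $i\in S_t$ and $|s-t|<D/2$. For hidden groups, charge it to $t$ if $|s-t|<1/2$. Each evaluation is charged at most once, so we can fix a stage $t$ whose expected charge is at most $N/M$. With probability at least $9/10$, its charge is at most $10N/M$.

The \emph{truncated run} uses the same seed and configuration, with $H^t$ in place of $H$ in all the functions. It is halted if the charge of $t$ is about to exceed $10N/M$. We show that, with probability at least $17/20$, all its points are $t$-blind, including its output if it has one. By \eqref{eq:blind} and induction, the two runs then agree until the halt. If the real charge is at most $10N/M$, there is no halt and the outputs coincide. This will prove the lemma.

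\emph{Step 1: few directions are measured.} Write $\xi_i=\rho_i(t)$ for $i\in S_t$. Each answer in the truncated run depends on these vectors through at most one product $\ip{\xi_i}{\sigma_{YD}(y)}$. Let $P_i$ project onto the span of the directions in which $\xi_i$ has been measured, and let $k$ be the final value of $\sum_{i\in S_t}\operatorname{rank}P_i$. We claim that, for $c$ small enough,
\begin{equation}\label{eq:rank}
\E k\le\nu p/(10\cdot48^2).
\end{equation}
For rotating groups this follows from $k\le10N/M$.

For hidden groups, condition on everything except $S_t$. The run depends on $S_t$ only through the charged evaluations, each of which tests whether one index belongs to $S_t$. There are at most $10N/M\le r/4$ tests, and $S_t$ is a uniform selection from at least $r/2$ indices. So at any time, an untested index lies in $S_t$ with conditional probability at most $4p/r$. An evaluation of an untested member adds at most $1$ to $k$, and a tested member contributes at most $\nu$ in total. Hence
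\[
\E k\le\frac{4p}r\Big(N+\frac{10\nu N}M\Big)\le44c\,\nu p ,
\]
which proves \eqref{eq:rank}.

\emph{Step 2: the key is not found.} Now condition on everything except $(\xi_i)_{i\in S_t}$, and reveal the measured products one at a time. At each time $u_t$ is conditionally Gaussian, with mean $\bar u=p^{-1/2}\sum_iP_i\xi_i$ and covariance
\[
(p\nu)^{-1}\textstyle\sum_i(I_\nu-P_i)\preceq I_\nu/\nu .
\]
The process $\bar u$ is a martingale. Each increase of rank produces an increment with conditional second moment $1/(p\nu)$, so at the end $\E\norm{\bar u}^2=\E k/(p\nu)$. By \eqref{eq:rank} and Doob's inequality, $\norm{\bar u}\le1/48$ at all times with probability at least $9/10$.

Each new point is determined by the past and has $\norm{\hat y}\le6$. So $\ip{u_t-\bar u}{\hat y}>1/8$ has probability at most $e^{-\nu/4608}$. Outside these events, $\ip{u_t}{\hat y}\le1/4$ and $\gamma_t=0$ at every point.

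\emph{Step 3: later directions are not found.} Given $v_1,\dots,v_{t-1}$ and the truncated run, each $v_{t'}$ with $t'\ge t$ is uniform on the unit sphere of a subspace of dimension at least $\nu-M$. Since $\norm{\sigma_R(z)}\le2R$, (G3) bounds the probability of $z_{t'}>1$ at a given point by $e^{-(\nu-M)/(8R^2)}$.

There are at most $N+1\le2n^2r$ points, and $R^2=\bO(M)$. For $C$ large enough, the exponential terms in Steps 2 and 3 therefore add up to less than $1/(20n)$.
\end{proof}

\subsection{Deterministic algorithms}

Against a deterministic algorithm, the keys can be chosen after the queries have been seen. Resisting oracles of this kind are used for finite sums in \cite{EKZ} and for function values in \cite{PTJb}.

\begin{lemma}\label{lem:det}
Let $n\ge CM\log(2nr)$ and $k=\lfloor\nu p/100\rfloor$. For every deterministic algorithm making fewer than $Mk$ evaluations, there is a regular configuration with $\ell=1$ on which the output satisfies $z_M\le1$.
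\end{lemma}
\begin{proof}
Take $\I'=S_1=\dots=S_M=\{1,\dots,p\}$, $D=1$ and $\rho_i(s)=\sum_ta(s-t)\xi_{t,i}$. Draw a uniform frame $(v_t)$ and independent vectors $\eta_1,\dots,\eta_M\sim N(0,I_\nu/\nu)$. Charge an evaluation to $t$ if $|s-t|<1/2$.

Stage $t$ is \emph{open} until $k$ evaluations charged to it have been answered, or until the output has been given. While it is open, compute the answers with $\xi_{t,i}=0$, and hence with $\gamma_t=0$. When it closes, set
\[
\xi_{t,i}=p^{-1/2}(I_\nu-P_{t,i})\eta_t ,
\]
where $P_{t,i}$ projects onto the span of the vectors $\sigma_Y(y)$ in the evaluations of $f_i$ charged to $t$ so far. Then $u_t=Q_t\eta_t$, with $0\preceq Q_t\preceq I_\nu$ and $\operatorname{tr}(I_\nu-Q_t)\le\nu/100$. The matrix $Q_t$, and all the points produced while $t$ is open, are independent of $\eta_t$. For $C$ large enough, each of the following events has probability greater than $3/4$.
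\begin{enumerate}
\item[(a)] For all $t$, $\ip{u_t}{\hat y}\le1/4$ at every point produced while $t$ is open. Indeed, these products are conditionally centred Gaussians with variance at most $36/\nu$.
\item[(b)] For all $t$, $0.95\le\norm{\eta_t}\le2$ and $\norm{(I_\nu-Q_t)\eta_t}\le0.2$. This follows from (G1) and (G2), since the last norm has conditional mean at most $0.1$.
\item[(c)] $\norm U\le2$. To see this, take independent copies $\eta_t'$ and form $Q_t\eta_t\pm(I_\nu-Q_t^2)^{1/2}\eta_t'$. For either sign, these vectors, listed in order of closing, are independent $N(0,I_\nu/\nu)$. Up to the order of its columns, $U$ is the mean of the two resulting matrices, and (G1) applies to each.
\item[(d)] For all $t$, every point produced while $t$ is open has $z_{t'}\le1$ for $t'\ge t$. For this, apply Step 3 of the previous proof to the run in which $H^t$ replaces $H$, and use \eqref{eq:blind}.
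\end{enumerate}
Fix an outcome in all four events. By (a) and the choice of the projections, all the answers are values of the final functions. By (b) and (c), the configuration is regular with $\ell=1$. Some stage is still open when the output is given, so (d) yields $z_M\le1$.
\end{proof}

\subsection{The main result}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $1\le p\le r$, $\Omega=\R^n$ and $T\ge C$. Suppose that either
\begin{enumerate}
\item[(i)] $n\ge C(p+T)\log(2nr)$, or
\item[(ii)] $p\ge r/2$ and $n\ge\max\{\sqrt r,\ CT\log(2nr)\}$.
\end{enumerate}
Let $N_*=rT+n\min\{pT,\ r+rT/\sqrt p\}$. Then
\[
cN_*\le N_{\rm rand}\le CN_*\log(2nr),\qquad c(np+r)T\le N_{\rm det}\le C(np+r)T .
\]
The lower bounds remain valid if the output $x$ is only required to satisfy
\begin{equation}\label{eq:clarke}
\operatorname{dist}\big(0,\operatorname{conv}\{\nabla f_S(x):S\in\imin(x,\epsilon^2/L)\}\big)\le\epsilon .
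\end{equation}
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. For $N_{\rm rand}$, use the cheaper variant and Markov's inequality.

For the lower bounds, replace each hard function by $\alpha f_i(\cdot/\beta)$, where $\beta=2\epsilon C_1\ell/L$ and $\alpha=2\epsilon\beta$. By Lemma~\ref{lem:hard}(i), a regular configuration then satisfies Assumptions~\ref{as:smooth} and~\ref{as:gap} whenever
\begin{equation}\label{eq:budget}
M\le T/(C_3\ell),\qquad C_3=4C_1^2 .
\end{equation}
The gradients are multiplied by $2\epsilon$, and $\alpha\ge\epsilon^2/L$. So, by Lemma~\ref{lem:hard}(ii), \eqref{eq:clarke} fails at every point with $z_M\le1$ in the original scale.

By Lemmas~\ref{lem:regular} and~\ref{lem:info}, an algorithm within the stated budget meets a regular configuration and fails on it with probability at least $7/10$. It therefore fails with at least that probability on some fixed regular configuration. Subject to \eqref{eq:budget}, this proves $N_{\rm rand}\ge cnpM$ for rotating groups and $N_{\rm rand}\ge crM$ for hidden groups.

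Take $K=\lfloor r/p\rfloor$ in case (i) and $K=1$ in case (ii). In both cases $K\ge r/(2p)$. We use rotating groups with two choices of parameters:
\[
D=\sqrt p,\quad M=\min\{K,\lfloor T/C_3\rfloor\};\qquad\qquad
D=K,\quad M=\big\lfloor\min\{T,\ TK/\sqrt p\}/C_3\big\rfloor .
\]
Both satisfy \eqref{eq:budget}, and the first has $M\ge1$. The larger of the two values of $M$ is at least a constant times $\min\{T,\ K+TK/\sqrt p\}$. Hence
\[
N_{\rm rand}\ge cn\min\{pT,\ r+rT/\sqrt p\}.
\]

It remains to obtain the term $rT$. If $r\le np$, it is dominated by the other term of $N_*$, because $n\ge\sqrt p$. If $r>np$, we are in case (i). Then $M=\lfloor T/C_3\rfloor$ satisfies $2Mp\le np<r$, and hidden groups give $N_{\rm rand}\ge crT$.

Finally, Lemma~\ref{lem:det} with $M=\lfloor T/C_3\rfloor$ gives $N_{\rm det}\ge cnpT$, and $N_{\rm det}\ge N_{\rm rand}\ge crT$.
\end{proof}

\section{Conclusions}\label{sec:end}

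In the dimensions covered by Theorem~\ref{thm:main}, we have determined the evaluation complexity of derivative-free LOVO for every order $p$. The bounds match up to constants for deterministic algorithms, and up to one logarithm for randomized ones. Interpolating the active selection, as proposed in \cite{SS}, is the best deterministic strategy there. For $p\le r^{2/3}$ it is optimal up to constants among all algorithms. For $p\ge r/2$, randomized tracking reduces the cost to order $nr+n\sqrt r\,T$ times a logarithm, which is essentially the cost of the same problem without outliers.

The upper bounds hold in every dimension, but we do not know whether they are tight when $n$ is below the thresholds of Theorem~\ref{thm:main}. The algorithm needs a known Lipschitz constant, exact values, and permission to sample outside $\Omega$. Its constants were not optimized, and we make no claim about its practical performance.

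\end{document}
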